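\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\sg}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Formulas for Positive Solutions of\\ Signed Parametric Systems with Equations:\\
Undecidability and Subtropical Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems of polynomial equations and strict inequalities of which only the monomials and the signs of the coefficients are known. We ask for one formula that gives a positive solution for all values of the coefficients. Hong and Sturm decided this question for inequalities alone. We prove that with three linear equations it is undecidable whether there is a solution in terms of field operations and square roots, and also whether there is a continuous solution. This holds for inequalities of degree at most two and, with unbounded degree, for eleven variables. With two linear equations both questions are PSPACE-hard, and their decidability remains open. On the other hand, we prove exact polyhedral criteria for rational solutions when the equations are linear, for continuous solutions when there is one equation, and for continuous solutions when there are fewer equations than variables and their exponents are in general position.
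\end{abstract}

\section{Introduction}

Suppose that the coefficients of a polynomial system are independent parameters with prescribed signs. When can a positive solution be written down once and for all, without case distinctions? Two small examples, with all $c_i>0$, show what can happen. The equation
\[
c_0-c_1x+c_2x^2-c_3x^3=0
\]
always has a positive root, but no choice of such a root is continuous in $c$. The system
\begin{equation}\label{eq:toy}
c_1y-c_2=0,\qquad c_3p-c_4q-c_5y+c_6=0,\qquad c_7-c_8pq>0
\end{equation}
has the positive solution
\[
y=\frac{c_2}{c_1},\qquad
p=\frac{\sqrt{\delta^2+\varepsilon}+\delta}{2c_3},\qquad
q=\frac{\sqrt{\delta^2+\varepsilon}-\delta}{2c_4},
\]
where $\delta=c_5y-c_6$ and $\varepsilon=c_3c_4c_7/c_8$. We will see that it has no positive solution that is rational in $c$.

Neither phenomenon occurs for strict inequalities alone. For those, Hong and Sturm~\cite{HS} showed that positive solvability for all coefficients is equivalent to a formula of linear arithmetic in the exponents, and that it implies the existence of a rational solution. This explained the scope of the subtropical methods used for reaction networks and in SMT solving~\cite{Sturm,FOSV}. In both areas one also meets equations, for instance steady state conditions and conservation laws. A continuous solution is then an operating point that can follow any drift of the parameters without a jump.

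Related work on equations has mostly treated square systems. Degree theory gives sufficient conditions for a positive solution to exist~\cite{BDG,Bihan}, and global inversion theorems characterize unique nondegenerate solvability for all parameters~\cite{MHR,DM}. Solvability for each separate choice of coefficients is always decidable by real quantifier elimination. The existence of a continuous solution is a statement about functions, to which quantifier elimination does not apply.

Our main result is that the decision procedure of~\cite{HS} has no extension to continuous or radical solutions of systems with equations. \emph{Three linear equations make the problem undecidable} (Corollary~\ref{co:undec}). The reason is Theorem~\ref{th:main}. The criterion of~\cite{HS} asks whether a certain polyhedral region contains a point. For a class of systems with $k+1$ linear equations, the exact criterion asks whether a $k$-cube can be mapped into such a region with prescribed positions for its facets. Every such map yields an explicit solution with $k$ square roots. For $k=1$ this is a reachability problem, and for $k=2$ it contains the word problem for groups.

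Homotopy theory has been used before to prove undecidability for real equations, notably by Franek and Kr\v{c}\'al~\cite{FK} for robust satisfiability. There the input contains numbers, with which one can describe spaces and maps. Our input contains only signs and exponents, and every coefficient ranges over a whole half-line. We therefore have to obtain the space from the behaviour of the inequalities at infinity, and the boundary conditions from cancellation between the equations.

We complement this with three exact criteria in the style of~\cite{HS}. For linear equations and arbitrary strict inequalities, the existence of a \emph{rational} solution is decidable (Theorem~\ref{th:rat}). In that class it is thus the square roots that cause undecidability. For one equation of any degree, continuous solutions are governed by edges of the Newton polytope with exactly one sign change. A similar rule holds for fewer equations than variables if their exponents are in general position (Theorem~\ref{th:cont}). For two equations with arbitrary exponents we prove only PSPACE-hardness of continuous solvability, and we do not know whether it is decidable.

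Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} contains the main theorem and the lower bounds. Section~\ref{sec:sub} proves the exact criteria. It ends by showing that continuity also describes precisely when the method of~\cite{FOSV} finds a solution whose coordinates may have either sign.

\section{Notation}\label{sec:notation}

Since the names of the coefficients rarely matter, we use angle brackets to indicate that every term carries its own positive parameter.

\begin{example}\label{ex:tri}
The expression $\sg{x_1+x_2-x_1x_2}$ stands for $c_1x_1+c_2x_2-c_3x_1x_2$. Along the curve $x=(r^{n_1},r^{n_2})$, the degree in $r$ of the positive part exceeds that of the negative part by
\[
\max(n_1,n_2)-(n_1+n_2)=-\min(n_1,n_2).
\]
This number is positive if and only if $n_1<0$ or $n_2<0$.
\end{example}

In general, a \emph{signed parametric polynomial} in $x=(x_1,\dots,x_d)$ is
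\[
f=f^+-f^-=\sum_{a\in A_f^+}c_ax^a-\sum_{b\in A_f^-}c_bx^b,
\]
where $A_f^+$ and $A_f^-$ are disjoint nonempty finite subsets of $\Z^d$. We call their elements the \emph{positive} and \emph{negative} exponents of $f$, and use the same words for the corresponding coefficients, although all parameters range over $\R_+=(0,\infty)$. Denominators can be cleared by multiplying with a monomial. For $n\in\R^d$ put
\[
\tau_f(n)=\max_{a\in A_f^+}a\cdot n-\max_{b\in A_f^-}b\cdot n .
\]
Let $A_f=A_f^+\cup A_f^-$, and let $A_f(n)$ be the set of $e\in A_f$ that maximize $e\cdot n$. Then $\tau_f(n)=0$ if and only if $A_f(n)$ contains exponents of both signs. A finite family $G$ of such polynomials determines the open cone
\[
U(G)=\{\,n\in\R^d\mid \tau_g(n)>0\text{ for all }g\in G\,\},
\]
which need not be convex. The theorem of~\cite{HS} says that $G>0$ has a positive solution for all coefficients if and only if $U(G)\neq\emptyset$.

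Any $n\in U(G)$ can be replaced by an integer point of $U(G)$ without changing finitely many given sets $A_f(n)$, because all conditions involved are homogeneous and linear over $\Q$. We write $|\cdot|$ for the maximum norm and $\Lambda$ for a common Lipschitz constant of the functions $\tau_f$ under consideration. Logarithms and exponentials of vectors are taken coordinatewise.

The following estimates are variants of those in~\cite{HS}.

\begin{lemma}\label{le:est}
Let $g$ have at most $v$ terms, and let $x\in\R_+^d$.
\begin{enumerate}[(a)]
\item If the positive coefficients of $g$ are $1$ and the negative ones are at least $v\exp L$, then $g(x)>0$ implies $\tau_g(\log x)>L$.
\item If $t\geq v$ and all coefficients of $g$ lie in $(1/t,t)$, then $\tau_g(\log_tx)\geq3$ implies $g(x)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X^\pm$ be the largest monomial $x^e$ with $e\in A_g^\pm$. In (a) we have $vX^+\geq g^+>g^-\geq v\exp(L)X^-$. In (b) we have $g^+>X^+/t\geq t^2X^-\geq g^-$.
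\end{proof}

\section{Main Result}\label{sec:main}

\begin{defn}[Systems and their solutions]
A \emph{signed parametric system} consists of equations $f_1=\dots=f_u=0$ and inequalities $G>0$, with pairwise different parameters $c=(c_1,\dots,c_v)$ as coefficients. A \emph{parametric positive solution} is a function $z$ on $\R_+^v$ such that, for every $c$, the point $z(c)$ has positive coordinates and solves the system with coefficients $c$.

Let $\Oc$ be the ring of quotients of polynomials in $\Q[c]$ whose denominator has no zero in $\R_+^v$, and let $\Oc_+$ be the set of its everywhere positive elements. We call $z$ \emph{rational} if its coordinates lie in $\Oc_+$. We call $z$ a \emph{formula with $k$ square roots} if it arises from $\Oc$ and the square roots of $k$ elements of $\Oc_+$ by field operations in which no denominator has a zero. Such a formula is real analytic.
\end{defn}

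\begin{defn}[Guarded systems]
Let $G_{-k},\dots,G_k$ be finite families of signed parametric polynomials in $x=(x_1,\dots,x_d)$. Their \emph{guarded system} has the further variables $y$ and $p_{\pm1},\dots,p_{\pm k}$. It consists of
\begin{align}
\alpha_0y-\beta_0&=0,\label{eq:pin}\\
\alpha_ip_i-\alpha_{-i}p_{-i}-\beta_iy+\beta_{-i}&=0 &&(1\leq i\leq k),\label{eq:cmp}\\
g(x)&>0 &&(g\in G_0),\label{eq:base}\\
p_j\,g(x)+\sum_{b\in A_g^-}\gamma_{g,b}\,x^b&>0 &&(j\neq0,\ g\in G_j).\label{eq:guard}
\end{align}
All $\alpha$, $\beta$, $\gamma$ are new parameters, so this is a signed parametric system with $k+1$ linear equations.
\end{defn}

Inequality \eqref{eq:guard} holds automatically when $p_j$ is small. The equations decide which of $p_i$ and $p_{-i}$ can be made small. Put
\[
Q_0=[-1,1]^k,\qquad Q_{\pm i}=\{\,\theta\in Q_0\mid\theta_i=\pm1\,\}\quad(1\leq i\leq k).
\]

\begin{theorem}[Main]\label{th:main}
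For the guarded system of $G_{-k},\dots,G_k$, the following are equivalent:
\begin{enumerate}[(i)]
\item It has a continuous parametric positive solution.
\item There is a continuous map $h:Q_0\to\R^d$ with $h(Q_j)\subseteq U(G_j)$ for $-k\leq j\leq k$.
\item It has a parametric positive solution that is a formula with $k$ square roots.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i). For $\theta\in Q_0$ choose
\[
\alpha_j=1,\qquad \beta_0=1,\qquad\beta_i=2+\theta_i,\qquad\beta_{-i}=2,\qquad\gamma_{g,b}=v,
\]
and give each $g$ the positive coefficients $1$ and the negative coefficients $2v$. The solution depends continuously on $\theta$, and we put $h(\theta)=\log x$. Lemma~\ref{le:est}(a) gives $h(Q_0)\subseteq U(G_0)$. The equations say that $y=1$ and $p_i-p_{-i}=\theta_i$. Hence $p_j>1$ on $Q_j$ for $j\neq0$. There, division of \eqref{eq:guard} by $p_j$ gives the inequality $g>0$ with negative coefficients $2v-v/p_j>v$. So $h(Q_j)\subseteq U(G_j)$ by the same lemma, and (ii) holds.

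Now assume (ii). By compactness we can multiply $h$ by a constant so that
\begin{equation}\label{eq:margin}
\tau_g(h(\theta))\geq2\Lambda+3\qquad(-k\leq j\leq k,\ \theta\in Q_j,\ g\in G_j).
\end{equation}
Choose an integer $M\geq1$ such that $|\theta-\theta'|\leq1/M$ implies $|h(\theta)-h(\theta')|\leq1/2$, and an integer $B\geq1+\max|h|$. For each point $\lambda$ of the grid $\Gamma=\{-M,\dots,M\}^k$ choose $n(\lambda)\in\Z^d$ with $|n(\lambda)-h(\lambda/M)|\leq1/2$. Define elements of $\Oc$ by
\[
t=2\,\#\Gamma+\sum_{\nu=1}^v\Bigl(c_\nu+\frac1{c_\nu}\Bigr),\qquad
T=t^{2B+1},\qquad \varepsilon=t^{-3}T^{-2M},
\]
\[
y=\beta_0/\alpha_0,\qquad \delta_i=\beta_iy-\beta_{-i}.
\]
Then $t>v$, and all coefficients lie in $(1/t,t)$. Put
\[
s_{\pm i}=\frac{\sqrt{\delta_i^2+4\varepsilon^2}\pm\delta_i}{2\varepsilon},
\qquad
\mu_\lambda=\frac{s^\lambda\,T^{-\lambda\cdot\lambda}}
{\sum_{\lambda'\in\Gamma}s^{\lambda'}\,T^{-\lambda'\cdot\lambda'}},
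\]
where $s^\lambda=s_1^{\lambda_1}\cdots s_k^{\lambda_k}$. Note that $s_j>0$ and $s_{-i}=1/s_i$. We claim that $y$ together with
\begin{equation}\label{eq:formula}
p_j=\frac{\varepsilon s_j}{\alpha_j},\qquad
x_l=\sum_{\lambda\in\Gamma}\mu_\lambda\,t^{\,n_l(\lambda)}
\end{equation}
solves the system. Equation \eqref{eq:pin} is clear, and \eqref{eq:cmp} holds since $\varepsilon(s_i-s_{-i})=\delta_i$.

For the inequalities, fix $c$. Let $\eta_i=\frac12\log_Ts_i$, and let $\theta_i$ be the point of $[-1,1]$ nearest to $\eta_i/M$. We first show
\begin{equation}\label{eq:track}
|\log_tx-h(\theta)|\leq2.
\end{equation}
The weights $\mu_\lambda$ have sum $1$ and are proportional to $T^{2\lambda\cdot\eta-\lambda\cdot\lambda}$. Call $\lambda$ \emph{near} if $|\lambda-M\theta|<1$, and \emph{far} otherwise. Suppose that $\lambda_i\leq M\theta_i-1$. Then $\theta_i>-1$, so $\eta_i\geq M\theta_i$. Increasing $\lambda_i$ by one stays within $\Gamma$ and increases the exponent of $T$ by $2\eta_i-2\lambda_i-1\geq1$. Hence $\mu_\lambda\leq1/T$. The case $\lambda_i\geq M\theta_i+1$ is symmetric.

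Thus the far points have total weight at most $\#\Gamma/T\leq t^{-2B}/2$. They contribute at most $t^{-B}\leq t^{h_l(\theta)}$ to $x_l$. The near points have total weight at least $1/2$ and satisfy $|n(\lambda)-h(\theta)|\leq1$. Therefore
\[
\tfrac12\,t^{h_l(\theta)-1}\leq x_l\leq2\,t^{h_l(\theta)+1},
\]
and \eqref{eq:track} follows because $t\geq2$.

Let $g\in G_j$. If $\theta\in Q_j$, which includes the case $j=0$, then \eqref{eq:margin} and \eqref{eq:track} give $\tau_g(\log_tx)\geq3$. So $g(x)>0$ by Lemma~\ref{le:est}(b), and the corresponding inequality \eqref{eq:base} or \eqref{eq:guard} holds. If $\theta\notin Q_j$, then $s_j<T^{2M}$ and hence $p_j<t^{-2}$. Every negative coefficient $c_b$ of $g$ then satisfies $p_jc_b<1/t<\gamma_{g,b}$, so \eqref{eq:guard} holds again.
\end{proof}

For $k=0$, condition (ii) is the criterion of Hong and Sturm, and \eqref{eq:formula} has the shape $x=t^n$ of their solution. For $k>0$ it is a weighted mean of such solutions.

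\begin{example}\label{ex:yes}
Let $k=2$, $d=3$, and
\[
G_0=\{\sg{x_1+x_1^{-1}+x_2+x_2^{-1}+x_3-1}\},\qquad G_{\pm i}=\{\sg{x_i^{\pm1}-1}\}.
\]
The map $h(\theta)=(\theta_1,\theta_2,1)$ satisfies (ii). Hence the guarded system is solved by a formula with two square roots.
\end{example}

\begin{example}
Delete the term $x_3$ in Example~\ref{ex:yes}. Now (ii) requires that $(h_1,h_2)$ has no zero, while $\pm h_i>0$ on $Q_{\pm i}$. This contradicts the Poincar\'e--Miranda theorem. So there is no continuous parametric positive solution.
\end{example}

The obstruction in the last example is a loop that cannot be contracted. We now replace the punctured plane by an arbitrary two-dimensional complex.

\begin{corollary}[Undecidability]\label{co:undec}
No algorithm decides whether a signed parametric system with three linear equations and finitely many strict inequalities has a continuous parametric positive solution. The same holds for formulas with two square roots, and for every class of functions between these two. The problem stays undecidable for systems that have a positive solution for each $c$ and satisfy either one of the following restrictions:
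\begin{enumerate}[(a)]
\item One inequality is linear, and all others have the form $\sg{X+Y-XY}>0$ with variables $X$, $Y$.
\item There are eleven variables.
\end{enumerate}
\end{corollary}

\begin{proof}
By the Novikov--Boone theorem \cite[Ch.~12]{Rotman}, there is a finitely presented group for which no algorithm decides whether a given word $\omega$ equals $1$. Attach one end of a cylinder to the presentation complex along the loop $\omega$. The other end is a circle $C$, which is null-homotopic if and only if $\omega=1$.

Triangulate this space so that $C$ is the union of four arcs $K_1$, $K_2$, $K_{-1}$, $K_{-2}$, in this cyclic order, which are subcomplexes and meet only in their endpoints. Let $K_0$ be the barycentric subdivision. Then pairwise adjacent vertices of $K_0$ always span a simplex, and each arc has at least two edges. Moreover, $C$ and the arcs are \emph{full}: they contain every simplex whose vertices they contain. All this is computable from $\omega$. We use two facts.
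\begin{enumerate}[(I)]
\item If $\omega=1$, there is a continuous $\varphi:Q_0\to K_0$ with $\varphi(Q_j)\subseteq K_j$ for all $j$.
\item If a continuous $\varphi:Q_0\to K_0$ maps each $Q_j$ into the open star of $K_j$, then $\omega=1$.
\end{enumerate}
Here the open star consists of the points that have a positive barycentric coordinate at some vertex of $K_j$. For (I), extend a homeomorphism $\partial Q_0\to C$ that maps sides to arcs. For (II), discard the barycentric coordinates at vertices outside $C$ and renormalize. This deforms $\varphi|_{\partial Q_0}$ linearly into a map to $C$ that sends each side $Q_j$ into the open star of $K_j$ in $C$. Of these four open arcs only consecutive ones meet, so the map has degree $\pm1$. It is null-homotopic in $K_0$, hence so is $C$.

In both cases we construct $G_{-2},\dots,G_2$ for which Theorem~\ref{th:main}(ii) holds if and only if $\omega=1$.

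(a) Take one variable $x_w$ for each of the $d$ vertices $w$ of $K_0$. Let $G_0$ consist of $\sg{\sum_wx_w-1}$ and of $\sg{x_w+x_{w'}-x_wx_{w'}}$ for all distinct nonadjacent $w$, $w'$. For $j\neq0$ let $G_j$ consist of $\sg{1-x_w}$ for all $w\notin K_j$. The inequalities \eqref{eq:guard} become $\sg{p_j+x_w-p_jx_w}>0$, as required.

Suppose that $h$ satisfies (ii). By Example~\ref{ex:tri}, the vertices $w$ with $h_w(\theta)>0$ form a nonempty simplex of $K_0$. For $\theta\in Q_j$ they belong to $K_j$. Normalizing the numbers $\max(h_w(\theta),0)$ to barycentric coordinates gives a map as in (II). Conversely, let $\varphi$ be as in (I). Subtracting $1/(2d)$ from each of its $d$ barycentric coordinates gives a map $h$ as in (ii).

(b) A two-dimensional complex embeds linearly in $\R^5$ once its vertices are in general position. Embed $K_0$ in this way, with rational vertices, in the relative interior of the standard simplex $\Delta\subseteq\R^6$. By cutting with hyperplanes and subdividing barycentrically, compute a rational triangulation of $\Delta$ in which subdivisions of $C$ and of all $K_j$ are full subcomplexes. Facts (I) and (II) hold for these subdivisions too.

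Let $N_j$ be the open star of $K_j$ in $\Delta$. The cone $\R_+N_j$ arises from $\R_+^6$ by removing the closed cones over the simplices that have no vertex in $K_j$. Now $\R_+^6$ is the region $U$ of the polynomials $\sg{x_l-1}$. For distinct nonzero $a_1,\dots,a_r\in\Z^6$, the complement of $\{n\mid a_1\cdot n\leq0,\dots,a_r\cdot n\leq0\}$ is the region $U$ of $\sg{x^{a_1}+\dots+x^{a_r}-1}$. So we can compute families $G_j$ with $U(G_j)=\R_+N_j$. The guarded system has $6+5$ variables.

A map as in (I) satisfies (ii). Conversely, given $h$ as in (ii), project it radially to $\Delta$, discard the barycentric coordinates at vertices outside $K_0$, and renormalize. The result is a map as in (II).

It remains to see that these systems are solvable for each $c$. Let $y=\beta_0/\alpha_0$. For $i=1,2$ choose $j_i=i$ if $\beta_iy\geq\beta_{-i}$, and $j_i=-i$ otherwise. In both constructions the common endpoint of $K_{j_1}$ and $K_{j_2}$ yields a point $n\in U(G_0)\cap U(G_{j_1})\cap U(G_{j_2})$. Take $x=r^n$ with $r$ large, take $p_{-j_i}$ small, and solve \eqref{eq:cmp} for $p_{j_i}$, which comes out positive.
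\end{proof}

Replacing each inequality $g>0$ in (a) by $g-c'x'=0$, with a new parameter $c'$ and a new variable $x'$, shows undecidability also for systems that consist only of equations of degree at most two. Furthermore, the length of a shortest formula with two square roots has no computable bound in terms of the system, because each candidate can be checked by quantifier elimination.

\begin{corollary}\label{co:pspace}
For signed parametric systems with two linear equations and finitely many strict inequalities, it is PSPACE-hard to decide whether there is a continuous parametric positive solution. The same holds for formulas with one square root, and for every class of functions in between.
\end{corollary}

\begin{proof}
Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they are joined by a sequence of satisfying assignments in which one variable changes at a time~\cite{GKMP}. We may assume that no variable occurs twice in a clause. Represent the literals by $x_l$ and $x_l^{-1}$. For each clause put the sum of its literals minus $1$ into $G_0$. Then $n\in U(G_0)$ if and only if each clause has a literal $x_l^{\pm1}$ with $\pm n_l>0$.

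Identify assignments with open orthants. An orthant lies in $U(G_0)$ if it satisfies the formula. The open wall between two adjacent orthants lies in $U(G_0)$ if both do. All other orthants and walls are disjoint from $U(G_0)$. Using the binomials $\sg{x_l^{\pm1}-1}$, let $U(G_1)$ and $U(G_{-1})$ be the two given orthants. A path in the open set $U(G_0)$ can be perturbed to a polygonal path that avoids all points with two zero coordinates. Hence the assignments are joined if and only if Theorem~\ref{th:main}(ii) holds with $k=1$.
\end{proof}

\section{The Reach of Subtropical Methods}\label{sec:sub}

A subtropical method searches for a single direction $n$ and inspects the terms that dominate along it~\cite{Sturm,FOSV}. By Corollary~\ref{co:undec}, no effective test of this kind characterizes continuous solvability in general. This section identifies settings in which one direction does suffice.

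\subsection{Rational Solutions of Linear Equations}

Let all equations be linear. With the conventions $x_0=1$ and $n_0=0$ we write
\[
f_i=\sum_{j=0}^ds_{ij}c_{ij}x_j,\qquad s_{ij}\in\{-1,0,1\}.
\]
For $n\in\R^d$ let $m_i=\max\{n_j\mid s_{ij}\neq0\}$. The matrix $s(n)$ keeps the entries $s_{ij}$ with $n_j=m_i$ and has zeros elsewhere. We write $\circ$ for the entrywise product. The column condition below is a strict form of the one by which Ando and Brualdi~\cite{AB} characterize sign-central matrices.

\begin{theorem}\label{th:rat}
A signed parametric system with linear equations and inequalities $G>0$ has a rational parametric positive solution if and only if some $n\in U(G)$ has the following property:
\begin{itemize}
\item[$(*)$] For each nonzero $\sigma\in\{-1,0,1\}^u$ there is a column $j$ such that the numbers $\sigma_is(n)_{ij}$, $1\leq i\leq u$, are nonnegative and not all zero.
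\end{itemize}
In particular, the existence of such a solution is decidable.
\end{theorem}

\begin{proof}
Let $z$ be a rational solution. Give the inequalities the positive coefficients $1$ and the negative coefficients $r$, and let $c$ denote the coefficients of the equations. There is $n\in\Z^d$ such that, for all $c$ in a dense open set,
\[
z_j=\xi_j(c)\,r^{n_j}(1+o(1))\quad(r\to\infty),\qquad\xi_j(c)>0.
\]
Put $\xi_0=1$. The leading terms of the inequalities give $\tau_g(n)\geq1$ for $g\in G$, and those of the equations give $(s(n)\circ c)\,\xi=0$. Suppose that $\sigma$ violates $(*)$. Take $c_{ij}$ large when $\sigma_is(n)_{ij}<0$, and close to $1$ otherwise. On this open set of coefficients the row vector $\sigma^{\mathsf T}(s(n)\circ c)$ is nonpositive. It is nonzero because $s(n)$ has no zero row. This contradicts $\xi>0$.

Conversely, let $n\in U(G)\cap\Z^d$ satisfy $(*)$, and put $E=s(n)\circ c$. For $X\subseteq\Oc^u$ let $\cone X$ be the set of linear combinations with coefficients in $\Oc_+\cup\{0\}$. Say that $X$ \emph{spans} if $\cone X=\Oc^u$. Each $q\in\Oc$ is the difference of the elements $1+q+q^2$ and $1+q^2$ of $\Oc_+$. So a cone that contains both unit vectors $\pm e_i$ contains $\Oc e_i$. We show that the set $X$ of columns of $E$ spans.

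First let $\sigma\in\{-1,1\}^u$ and
\[
Y=\cone(X\cup\{-\sigma_1e_1,\dots,-\sigma_ue_u\}),\qquad I=\{\,i\mid\sigma_ie_i\notin Y\,\}.
\]
Suppose $I\neq\emptyset$. Apply $(*)$ to the vector that agrees with $\sigma$ on $I$ and vanishes elsewhere. This gives a column whose entries in the rows of $I$ are zero or have the signs $\sigma$, with a nonzero entry in some row $i\in I$. All its other entries can be cancelled by adding elements of $Y$. Hence $\sigma_ie_i\in Y$, a contradiction. So $Y=\Oc^u$ for every $\sigma$.

Next, if $X'\cup\{e_i\}$ and $X'\cup\{-e_i\}$ both span, then $X'$ spans. Indeed, the first assumption gives $-(1+q)e_i\in\cone X'$ for some $q\in\Oc_+\cup\{0\}$. So $-e_i\in\cone X'$, and the second assumption applies. Removing $\pm e_u,\dots,\pm e_1$ in turn, we find that $X$ spans. In particular $E$ has rank $u$ for every $c$. Writing minus the sum of all columns as an element of $\cone X$, we obtain $\xi\in\Oc_+^{d+1}$ with $E\xi=0$.

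It remains to restore the omitted terms. Let $E_r$ have the entries $s_{ij}c_{ij}r^{n_j-m_i}$, so that $E_r\to E$ as $r\to\infty$. Put
\[
\zeta=\xi-E_r^{\mathsf T}(E_rE_r^{\mathsf T})^{-1}E_r\xi,\qquad x_j=r^{n_j}\zeta_j/\zeta_0 .
\]
Since $E_r\zeta=0$, the point $x$ solves the equations wherever it is defined. Let $t=\sum_\nu(c_\nu+1/c_\nu)$, summed over all coefficients of the system. For $R\geq2$ the set $\{t\leq R\}$ is compact. Hence there is a least $\rho(R)\geq1$ such that, on this set and for all $r>\rho(R)$, the matrix $E_r$ has rank $u$, the vector $\zeta$ is positive, and $G(x)>0$. The function $\rho$ is nondecreasing and semialgebraic. Semialgebraic functions grow at most polynomially \cite[Sect.~2.6]{BCR}, so there is $N\in\N$ with $\rho(R)<R^N$ for all $R\geq2$. Substituting $r=t^N$ gives a rational solution.

Finally, the set of $n\in U(G)$ with property $(*)$ is defined by a formula of linear real arithmetic.
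\end{proof}

\begin{example}
In system \eqref{eq:toy}, the choices $\sigma=\pm(1,0)$ force $n_y=0$. Next, $\sigma=(0,\pm1)$ and $\sigma=\pm(1,1)$ force the second row of $s(n)$ to keep both $p$ and $q$, so that $n_p=n_q\geq0$. The inequality requires $n_p+n_q<0$. Hence there is no rational solution.
\end{example}

\subsection{Continuous Solutions of Nonlinear Equations}

Abbreviate $A_i=A_{f_i}$. We say that the exponents of the equations are in \emph{general position} if, whenever $b_i\in B_i\subseteq A_i$ for $1\leq i\leq u$ and $\sum_i(\#B_i-1)\leq d$, the family of all vectors $e-b_i$ with $e\in B_i\setminus\{b_i\}$ is linearly independent. For given numbers of terms, this fails only on a proper algebraic subset of the space of exponents.

\begin{theorem}\label{th:cont}
Consider a signed parametric system with $u\geq1$ equations in $d$ variables and any finite family of inequalities $G>0$.
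\begin{enumerate}[(a)]
\item Let $u=1$. There is a continuous parametric positive solution if and only if, for some $n\in U(G)$, the set $A_1(n)$ lies on a line and has exactly one sign change along it.
\item Let $u<d$, and let the exponents of the equations be in general position. There is a continuous parametric positive solution if and only if, for some $n\in U(G)$, each $A_i(n)$ consists of one positive and one negative exponent.
\end{enumerate}
\end{theorem}

We use Hoffman's bound~\cite{Hoffman}: the distance from a point to a nonempty polyhedron, given by fixed linear inequalities, is at most a constant times their largest violation at that point. Apply this to the finitely many cones $\{n\mid B_i\subseteq A_i(n)\text{ for all }i\}$ with $B_i\subseteq A_i$. We get a constant $H$ with the following property.
\begin{itemize}
\item[(H)] If $\rho\geq0$ and $e\cdot\xi\geq\max_{e'\in A_i}e'\cdot\xi-\rho$ for all $i$ and all $e\in B_i$, then there is $n$ with $|n-\xi|\leq H\rho$ and $B_i\subseteq A_i(n)$ for all $i$.
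\end{itemize}

\begin{proof}
\emph{Sufficiency.} We deform a solution of the leading terms, as in Viro's method~\cite{Viro}. Take $n$ integral and choose a $d\times u$ matrix $D$ as follows. In (a), $D$ is a vector along the line, pointing from the negative to the positive exponents. In (b), write $A_i(n)=\{a_i,b_i\}$ with $a_i$ positive, and let $D$ be a right inverse of the matrix with rows $a_i-b_i$. For $\eta\in\R^u$ put
\[
x=\varepsilon^{-n}\circ\exp(D\eta),\qquad
F_i(c,\eta,\varepsilon)=\log\bigl(f_i^+(x)/f_i^-(x)\bigr).
\]
After cancelling the common leading power of $\varepsilon$, the map $F$ is smooth near $\varepsilon=0$. At $\varepsilon=0$, its derivative in $\eta$ is bounded below by a positive constant in (a), and is the identity in (b). So $F(c,\cdot,0)$ has a unique zero, which is nondegenerate and depends smoothly on $c$.

The implicit function theorem extends this zero to a continuous solution $\eta(c,\varepsilon)$ of $F=0$ on a neighbourhood of $\R_+^v\times\{0\}$. For $g\in G$ the leading terms in $\varepsilon$ are positive, because $\tau_g(n)>0$. After shrinking the neighbourhood we therefore have $G(x)>0$ at all its points with $\varepsilon>0$. A partition of unity gives a continuous function $\varepsilon(c)>0$ whose graph lies in the neighbourhood, and with it a continuous solution.

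\emph{Necessity in (a).} Let $P=\conv A_1$. Call the faces $\conv A_1(n)$ with $n\in U(G)$ \emph{admissible}. As $U(G)$ is open, nonempty faces of admissible faces are admissible. Suppose that there is a continuous solution $z$, but no admissible edge has exactly one sign change.

An admissible edge with a positive endpoint $a$ and a negative endpoint $b$ then has at least three sign changes. On each such edge choose a negative exponent $a'$ and a positive exponent $b'$ in the order $a,a',b',b$. Let $W^-$ be the set of all chosen $a'$, and $W^+$ that of all chosen $b'$. Let $V^+$ and $V^-$ be the sets of positive and negative vertices of $P$.

\emph{Claim.} If $a\in V^+$ and $e\in V^-\cup W^+$ lie in a common admissible face $P'$, then $\lambda a+(1-\lambda)e\in\conv W^-$ for some $\lambda\in(0,1]$.

Suppose that the segment $[a,e]$ misses $\conv W^-$. Then some affine function $\ell$ is positive on the segment and negative on $W^-$. The face $P'$ has a negative vertex with $\ell>0$. This is clear for $e\in V^-$. For $e=b'\in W^+$, the edge through $b'$ lies in $P'$, and $\ell(a')<0<\ell(b')$ gives $\ell(b)>0$.

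The vertices of $P'$ with $\ell>0$ induce a connected subgraph, since from each of them an $\ell$-increasing edge path leads to the face on which $\ell$ is maximal. So $P'$ has an edge with endpoints of opposite signs on which $\ell>0$. This edge contains a point of $W^-$, a contradiction. Finally, $\lambda\neq0$: the smallest face of $P$ containing $e$ contains at most one point of $W^-$, and that point is not $e$. This proves the claim.

The claim also holds with the signs exchanged. Fix one $\lambda$ for each of the finitely many instances, and choose $\kappa\in(0,1)$ smaller than all of them. For $(\alpha,\beta)\in[-1,1]^2$ define heights on $A_1$ by
\[
w_e=\begin{cases}0&e\in V^+\cup V^-,\\ \alpha&e\in W^+,\\ \beta&e\in W^-,\\ -1&\text{otherwise.}\end{cases}
\]
Let $N=\kappa^{-1}\log v$. Give the equation the coefficients $\exp(Nw_e)$, and give the inequalities fixed coefficients as in Lemma~\ref{le:est}(a) with $L=3\Lambda HN$. Then $\xi=N^{-1}\log z$ depends continuously on $(\alpha,\beta)$. Put $\nu_e=w_e+e\cdot\xi$ and $\nu=\max_e\nu_e$. Call $e$ \emph{leading} if $\nu_e\geq\nu-\kappa$. We record four facts.
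\begin{enumerate}[(1)]
\item There are leading exponents of both signs. Indeed, the largest positive and the largest negative term of the equation differ by a factor of at most $v$.
\item An exponent of height $-1$ is not leading, because $e\cdot\xi$ attains its maximum at a vertex.
\item All leading exponents lie in one admissible face. Indeed, they satisfy the hypothesis of (H) with $\rho=3$, and the resulting $n$ has $\tau_g(n)>L/N-3\Lambda H=0$ for all $g\in G$.
\item If $\beta=1$, then $a\in V^+$ and $e\in V^-\cup W^+$ are never both leading. Otherwise (3) and the claim would give
\begin{align*}
\nu&\geq1+(\lambda a+(1-\lambda)e)\cdot\xi\\
&\geq1+\lambda\nu_a+(1-\lambda)(\nu_e-1)\geq\nu-\kappa+\lambda>\nu .
\end{align*}
\end{enumerate}
On the segment $\beta=1$, consider the set where $V^+$ contains a leading exponent and the set where $W^+$ does. Both are closed. They cover the segment by (1) and (2), and they are disjoint by (4). The second set misses the point $\alpha=-1$ by (2), so it is empty. Thus $V^+$ contains a leading exponent at $(\alpha,\beta)=(1,1)$. The symmetric argument on the segment $\alpha=1$ shows that $V^-$ does too. This contradicts (4).

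\emph{Necessity in (b).} We first find a nonzero $n\in U(G)$ with $\tau_{f_i}(n)=0$ for all $i$. Let $G\neq\emptyset$. Give the equations the coefficients $1$, and the inequalities coefficients as in Lemma~\ref{le:est}(a) with $L=\Lambda H\log v$. At a solution $x$, let $B_i$ consist of the exponents of a largest positive and a largest negative term of $f_i$. Then (H) applies with $\xi=\log x$ and $\rho=\log v$. The resulting $n$ satisfies $\tau_{f_i}(n)=0$ for all $i$ and $\tau_g(n)>0$ for $g\in G$. In particular $n\neq0$.

Let $G=\emptyset$, and suppose that the $\tau_{f_i}$ have no common zero except $0$. Define $\Phi:\R^d\to\R^u$ by $\Phi_i(\xi)=\log(f_i^+/f_i^-)(\exp\xi)$, with all coefficients $1$. Since $|\Phi_i-\tau_{f_i}|\leq\log v$, there is $R$ such that $\Phi$ has no zero in $\Omega=\{|\xi|>R\}$. Now give the negative terms of $f_i$ the coefficient $\exp w_i$, for $w\in\R^u$. The continuous solution yields a continuous $\psi:\R^u\to\R^d$ with $\Phi(\psi(w))=w$.

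As $\Phi$ is bounded outside $\Omega$, the map $\psi$ sends a sufficiently large sphere $S^{u-1}$ about the origin into $\Omega$. This map is null-homotopic in $\Omega\simeq S^{d-1}$, because $u<d$. Composing with $\Phi$ contracts the sphere in $\R^u\setminus\{0\}$, which is impossible.

So $n$ exists in either case. Choose a positive $a_i$ and a negative $b_i$ in each $A_i(n)$. The vectors $e-b_i$ with $e\in A_i(n)\setminus\{b_i\}$ are orthogonal to $n\neq0$. By general position there are fewer than $d$ of them, and they are independent. Hence there is $n'$ with $(a_i-b_i)\cdot n'=0$ for all $i$ and $(e-b_i)\cdot n'<0$ for all other $e\in A_i(n)$. For small $\varepsilon>0$ the point $n+\varepsilon n'$ lies in $U(G)$ and satisfies $A_i(n+\varepsilon n')=\{a_i,b_i\}$.
\end{proof}

For $d=1$ and $G=\emptyset$, part (a) says that a positive root can be chosen continuously exactly when Descartes' rule guarantees a unique one. This covers the cubic in the introduction.

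\subsection{Solutions with Coordinates of Either Sign}

The method of Fontaine et al.\ \cite[Sect.~5]{FOSV} also looks for solutions of $G>0$ outside the positive orthant. It succeeds if and only if $U(G')\neq\emptyset$ for some \emph{sign variant} $G'$, which arises from $G$ by replacing some variables with their negatives. In this subsection the exponents lie in $\N^d$, the terms of a polynomial may all have the same sign, and $\max\emptyset=-\infty$. The characterization in~\cite{HS} concerns positive solutions, and its direct analogue for real solutions fails.

\begin{example}
Consider
\begin{gather*}
\sg{x_1}>0,\qquad \sg{x_2}>0,\\
x_3(c_1+c_2x_1-c_3x_2)>0,\qquad x_3(c_4x_2^2-c_5-c_6x_1^2)>0.
\end{gather*}
Put $a=c_1^2c_4/(c_3^2c_5)$ and $b=c_2^2c_4/(c_3^2c_6)$. By the Cauchy--Schwarz inequality there is a solution with $x_3>0$ if and only if $a+b>1$. There is one with $x_3<0$ if and only if $a<1$ or $b<1$. So there is a real solution for every $c$, but no single orthant works for all $c$, and the method fails.
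\end{example}

Continuity restores the equivalence.

\begin{theorem}
For a signed parametric system of strict inequalities $G>0$, some sign variant $G'$ satisfies $U(G')\neq\emptyset$ if and only if there is a continuous $z:\R_+^v\to\R^d$ with $G(z(c))>0$ for all $c$.
\end{theorem}

\begin{proof}
If $U(G')\neq\emptyset$, take the rational solution of $G'>0$ from~\cite{HS} and change signs. Conversely, let $z$ be given. Write the $\nu$-th term of the system as $c_\nu w_\nu(x)$, where $w_\nu$ is a monomial with its sign. Map $c\in[1,v]^v$ to the vector whose $\nu$-th coordinate is the point of $[1,v]$ nearest to $c_\nu-w_\nu(z(c))$. By Brouwer's theorem this map has a fixed point $c$.

At $x=z(c)$ we have $c_\nu=1$ if $w_\nu(x)>0$, and $c_\nu=v$ if $w_\nu(x)<0$. Summing over the terms of any one $g\in G$ gives
\[
\sum_\nu\max(w_\nu(x),0)>v\sum_\nu\max(-w_\nu(x),0).
\]
These inequalities persist when $x$ is perturbed to have nonzero coordinates. Let $G'$ be the sign variant that belongs to the orthant of $x$. In each $g$, the largest positive $w_\nu(x)$ exceeds the absolute value of every negative one. Hence $(\log|x_1|,\dots,\log|x_d|)\in U(G')$.
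\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} T.~Ando and R.~A. Brualdi. Sign-central matrices. \emph{Linear Algebra Appl.} 208/209:283--295, 1994.

\bibitem{Bihan} F.~Bihan. Topological degree of sparse polynomial maps. arXiv:2610.29808, 2026.

\bibitem{BDG} F.~Bihan, A.~Dickenstein, and M.~Giaroli. Sign conditions for the existence of at least one positive solution of a sparse polynomial system. \emph{Adv. Math.} 375, 2020. arXiv:1908.05503.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{DM} A.~Deshpande and S.~M\"uller. Existence of a unique, nondegenerate solution to parametrized systems of generalized polynomial equations. arXiv:2409.11288, version of May 2026.

\bibitem{FOSV} P.~Fontaine, M.~Ogawa, T.~Sturm, and X.~T. Vu. Subtropical satisfiability. In \emph{Proc. FroCoS 2017}. arXiv:1706.09236.

\bibitem{FK} P.~Franek and M.~Kr\v{c}\'al. Robust satisfiability of systems of equations. \emph{J. ACM} 62(4), 2015. arXiv:1402.0858.

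\bibitem{GKMP} P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. \emph{SIAM J. Comput.} 38(6):2330--2355, 2009.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49:263--265, 1952.

\bibitem{HS} H.~Hong and T.~Sturm. Positive solutions of systems of signed parametric polynomial inequalities. In \emph{Proc. CASC 2018}. arXiv:1804.09705.

\bibitem{MHR} S.~M\"uller, J.~Hofbauer, and G.~Regensburger. On the bijectivity of families of exponential/generalized polynomial maps. \emph{SIAM J. Appl. Algebra Geom.} 3(3), 2019. arXiv:1804.01851.

\bibitem{Rotman} J.~J. Rotman. \emph{An Introduction to the Theory of Groups}. Springer, 4th edition, 1995.

\bibitem{Sturm} T.~Sturm. Subtropical real root finding. In \emph{Proc. ISSAC 2015}, pages 347--354.

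\bibitem{Viro} O.~Viro. Dequantization of real algebraic geometry on logarithmic paper. arXiv:math/0005163, 2000.

\end{thebibliography}

\end{document}
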